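\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bvec}{\mathbf{b}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\dvec}{\mathbf{d}}
\newcommand{\hvec}{\mathbf{h}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\zvec}{\mathbf{z}}
\DeclareMathOperator*{\avg}{avg}

\title{Predicting Permutations without Sorting:\\ Optimal Networks of Random Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
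Rahmanian, Helmbold and Vishwanathan showed that an online learner can draw a permutation with any prescribed mean by passing the identity through a reversed sorting network and flipping one independent coin per comparator. We ask whether the network has to sort, and how small it can be if it does not. We prove that $n\log_2 n+\Ocal(n\log\log n)$ random swaps on a fixed list of pairs suffice. This matches the counting bound to first order and, for large $n$, is below the size of every sorting network. More generally, if $\Hcal$ consists of the re-orderings of any one vector, the optimal size is $\log_2|\Hcal|+\Ocal(n\log\log n)$. If the network must work for every order of its input, the answer for permutations doubles: a simple construction uses at most $2n\log_2 n$ swaps, and $2n\log_2 n-\Ocal(n\log\log n)$ are necessary.
\end{abstract}

\section{Introduction}

This paper determines how many random swaps, on pairs fixed in advance, are needed to draw a permutation with a prescribed mean. The answer extends to every class formed by the re-orderings of one vector, such as $k$-sets and schedules on parallel machines.

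\begin{algorithm}
\floatname{algorithm}{Prediction Scheme}
\begin{algorithmic}[1]
\State \textbf{Fixed for all trials:} a corner $\cvec\in\RR^n$ and pairs $(i_1,j_1),\dots,(i_m,j_m)$.
\State \textbf{Chosen in each trial:} swap probabilities $\pvec\in[0,1]^m$.
\State Set $\hat\hvec\gets\cvec$.
\State For $k=1,\dots,m$, independently swap entries $i_k$ and $j_k$ of $\hat\hvec$ with probability $p_k$.
\State Predict with $\hat\hvec$.
\end{algorithmic}
\caption{Prediction with a network of random swaps.}
\label{alg:scheme}
\end{algorithm}

The task comes from online learning with linear losses. Algorithms in the family of Component Hedge \cite{koolen} keep a point $\vvec$ in the convex hull of the objects. In each trial they must play a random object whose expectation is $\vvec$, and any such object has the same expected loss. The usual approach is to write $\vvec$ as a convex combination of objects and to sample from it \cite{koolen,yasutake,suehiro}.

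For their algorithm XF-Hedge, Rahmanian, Helmbold and Vishwanathan \cite{rhv} found a more direct approach (see Prediction Scheme~\ref{alg:scheme}). Take $\cvec=(1,\dots,n)$ and let the pairs be those of a sorting network in reverse order. They proved that every point of the permutation polytope equals $\EE[\hat\hvec]$ for some $\pvec$. The predictor is then one fixed circuit, and only the biases of its coins change between trials. The AKS network \cite{aks} gives $m=\Ocal(n\log n)$.

Sorting enters their proof because the biases are read off an extended formulation. The scheme itself never compares two values, and the only evident limit on its size is that $m$ coins must produce $n!$ outcomes. Permutation networks attain this limit to first order. However, a network can reach all corners of the polytope and still miss points between them, since the set of reachable means need not be convex. So how many more swaps does the whole polytope cost than its corners? To our knowledge this has not been asked before.

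\paragraph{Contributions:} Throughout, logarithms have base 2.
\begin{enumerate}
\item \underline{Predictors of optimal size.} We construct a network of $\Ocal(n\log\log n)$ swaps, which we call a mixer. Placed in front of any network that reaches all re-orderings of a sorted vector, it makes their whole convex hull reachable. For permutations this gives size $(1+o(1))\,n\log n$, whereas every sorting network has size at least $(1.12-o(1))\,n\log n$ \cite{kahale}.
\item \underline{A formula for every corner.} If $\Hcal$ is the set of re-orderings of $\cvec$, the least possible size is $\log|\Hcal|+\Ocal(n\log\log n)$, uniformly in $\cvec$.
\item \underline{A factor of two for unsorted inputs.} One explicit network of at most $2n\log n$ swaps handles every input vector in every order, and its biases can be computed in $\Ocal(n\log n)$ time. We prove that the constant 2 cannot be lowered.
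\end{enumerate}

\paragraph{Paper Outline:} Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:method} reduces prediction to a routing problem and gives the size bounds, and Section~\ref{sec:examples} applies them to particular classes. Section~\ref{sec:unsorted} treats unsorted inputs. Section~\ref{sec:conclusion} compares the bounds and lists open questions. Appendix~\ref{app:notation} collects the notation, and the remaining appendices contain the proofs.

\section{Background}
\label{sec:background}

Let $\Hcal(\cvec)$ be the set of re-orderings of $\cvec\in\RR^n$, and let $\Vcal(\cvec)$ be its convex hull. A vector is \emph{sorted} if it is nondecreasing. A \emph{network} is a list of pairs of coordinates. We call the coordinates \emph{wires}, the pairs \emph{switches}, and the length of the list the \emph{size}. A \emph{setting} decides for each switch whether it swaps.

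A network \emph{routes} $\cvec$ if every member of $\Hcal(\cvec)$ is the output of some setting on input $\cvec$. It \emph{predicts from} $\cvec$ if every $\vvec\in\Vcal(\cvec)$ is the expected output of Prediction Scheme~\ref{alg:scheme} for some $\pvec$. We write $m(\cvec)$ for the least size of a network that predicts from $\cvec$. Since wires can be renamed, it is enough to determine $m(\cvec)$ for sorted $\cvec$.

\paragraph{Reflection Relations:} The reflection relation of an ordered pair $(i,j)$ accepts a vector with $z_i\le z_j$. It returns any point on the segment between that vector and its copy with entries $i,j$ swapped. The relations of a reversed sorting network generate $\Vcal(\cvec)$ from a sorted $\cvec$ \cite{goemans,kp}, and this is the formulation used in \cite{rhv}. The following easy converse (see Appendix~\ref{app:basic}) shows that this approach cannot avoid sorting.

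\begin{lemma}
\label{lem:onesided}
If a sequence of such relations generates $\Vcal(\cvec)$ from $\cvec$, then the corresponding comparators, in reverse order, turn every $\hvec\in\Hcal(\cvec)$ into $\cvec$.
\end{lemma}

For permutations, $(1.12-o(1))\,n\log n$ relations are therefore necessary \cite{kahale}. For $k$-sets the comparators must select the $k$ largest inputs, which takes at least $(n-k)\lceil\log(k+1)\rceil$ of them by Alekseev's theorem \cite[Section 5.3.4]{knuth}.

\paragraph{Majorization:} Let $\cvec$ be sorted. By Rado's theorem, $\vvec\in\Vcal(\cvec)$ if and only if the two vectors have the same sum and, for every $k$, any $k$ entries of $\vvec$ add up to at least $c_1+\dots+c_k$. A random swap acts on the mean as a so-called $T$-transform. Hardy, Littlewood and P\'olya showed that $n-1$ such transforms and a permutation lead from $\cvec$ to any $\vvec\in\Vcal(\cvec)$. See \cite{moa} for both results, and \cite{chanli} for an analogue with plane rotations. In these constructions the pairs and the permutation depend on $\vvec$. Our pairs must be chosen before $\vvec$ is known.

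\paragraph{Switching Networks:} We use two classical results. First, there is a \emph{permutation network}, whose settings realize all permutations of $n$ wires, of size
\[
W(n)=n\lceil\log n\rceil-2^{\lceil\log n\rceil}+1\le n\log n-0.9n+1
\]
and depth at most $2\lceil\log n\rceil$. The setting for a given permutation can be found in $\Ocal(n\log n)$ time \cite{waksman,bd}. Second, there are \emph{superconcentrators} of linear size \cite{valiant,pippenger}. That is, for a constant $C_0$ and every $t$, some acyclic digraph with at most $C_0t$ vertices and edges has disjoint sets of $t$ inputs and $t$ outputs, such that any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths.

\paragraph{Lazy Transpositions:} Independent random swaps have also been studied as a way to produce one particular distribution. Angel and Holroyd \cite{ah} and Groenland, Johnston, Radcliffe and Scott \cite{gjrs} ask for a uniform permutation. Closest to our question, Janzer, Johnson and Leader \cite{jjl} show that the least number of swaps making the position of every item uniform is $\frac12n\log n+\Ocal(n)$. There the target is a single matrix of marginals. Here only the mean vector is prescribed, but one list of pairs has to reach all targets.

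\section{The Method}
\label{sec:method}

We describe a random prediction as a deterministic setting, together with a few switches that are allowed to disobey it. Fix a sorted $\cvec$ and think of $n$ \emph{tokens}, where token $i$ has value $c_i$. Unless stated otherwise, token $i$ starts on wire $i$. Under a setting, two tokens \emph{meet} if they are the two inputs of some switch. The setting \emph{serves} a graph on the tokens if the ends of every edge meet. A network serves the graph if one of its settings does.

\subsection{Plans and Meetings}

A \emph{plan} assigns a number $f_{ij}\ge0$ to each pair with $c_i<c_j$. If $f_{ij}>0$, we call $(i,j)$ an \emph{arc}, $i$ its \emph{taker} and $j$ its \emph{giver}. We require that no token is both a taker and a giver. The \emph{balance} of the plan is the vector $\dvec$ with
\[
d_i=\sum_j f_{ij}-\sum_j f_{ji}.
\]
Two plans are \emph{equivalent} if they have the same balance. A plan is \emph{monotone} if its arcs can be listed with both $i$ and $j$ nondecreasing. To serve a plan means to serve the graph of its arcs. The next three lemmas are proved in Appendix~\ref{app:basic}.

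\begin{lemma}
\label{lem:plan}
For every $\bvec\in\Vcal(\cvec)$ there is a monotone plan with balance $\bvec-\cvec$. Moreover, every plan is equivalent to a monotone one.
\end{lemma}

Call $\bvec$ \emph{aligned} if $c_i<c_j$ implies $b_i\le b_j$. For an aligned target, the transfers of a plan can be made in whatever order the tokens happen to meet.

\begin{lemma}
\label{lem:meet}
Let $\bvec$ be aligned and let the tokens start on any wires. Suppose a setting serves a plan with balance $\bvec-\cvec$. Then there is a $\pvec$ such that, for every $i$, the wire on which the setting leaves token $i$ has expected output $b_i$. This $\pvec$ differs from the setting in at most one switch per arc.
\end{lemma}

A \emph{caterpillar forest} is a graph whose edges can be listed so that the edges at each vertex are consecutive. The arcs of a monotone plan form such a graph. The \emph{sweep} is the network $(1,2),(2,3),\dots,(n-1,n)$.

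\begin{lemma}
\label{lem:sweep}
A permutation network followed by the sweep serves every caterpillar forest.
\end{lemma}

\subsection{Size Bounds}

A \emph{mixer} is a network that, for every sorted $\cvec$ and every plan, serves some equivalent plan. Lemmas~\ref{lem:plan} and~\ref{lem:sweep} give a mixer of size about $n\log n$. Our main construction does much better.

\begin{theorem}
\label{thm:mixer}
There is a mixer on $n$ wires of size $\Ocal(n\log\log n)$.
\end{theorem}

The difficulty is that arcs occur at $\log n$ different length scales, so we cannot afford even one layer of switches per scale. We use two ideas. First, transfers between the two halves of a dyadic block can be rearranged almost freely. Nearly all tokens can thus be settled within representative samples of polylogarithmic size. Second, with suitable addresses for the wires, a sample at any scale is gathered by a cyclic rotation of the address bits. An address has at most $\log n$ rotations, so small permutation networks handle all scales at once. The proof is in Appendix~\ref{app:mixer}.

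It remains to reach the corners. When $\cvec$ has repeated entries, a full permutation network is wasteful. Appendix~\ref{app:router} proves the following.

\begin{theorem}
\label{thm:router}
Every $\cvec\in\RR^n$ is routed by a network of size at most $\log|\Hcal(\cvec)|+\Ocal(n\log\log n)$.
\end{theorem}

Together, these results determine $m(\cvec)$.

\begin{theorem}
\label{thm:main}
Let $\cvec\in\RR^n$ be sorted. A mixer, followed by its reverse and then by any network that routes $\cvec$, predicts from $\cvec$. Moreover, with an absolute implied constant,
\[
\log|\Hcal(\cvec)|\;\le\; m(\cvec)\;\le\;\log|\Hcal(\cvec)|+\Ocal(n\log\log n).
\]
\end{theorem}

\begin{proof}
Given $\vvec\in\Vcal(\cvec)$, choose $\hvec\in\Hcal(\cvec)$ so that $h_i<h_j$ implies $v_i\le v_j$. Set the routing network to turn $\cvec$ into $\hvec$, and suppose that it takes token $i$ to wire $\sigma(i)$. The vector with entries $b_i=v_{\sigma(i)}$ is aligned and lies in $\Vcal(\cvec)$. By Lemma~\ref{lem:plan}, the mixer serves a plan with balance $\bvec-\cvec$. Its reverse, with the mirrored setting, returns all tokens to their wires. Lemma~\ref{lem:meet} now gives expected output $\vvec$. Theorems~\ref{thm:mixer} and~\ref{thm:router} yield the upper bound.

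All members of $\Hcal(\cvec)$ have the same Euclidean norm, so each is an extreme point of $\Vcal(\cvec)$. A random output with such a mean is constant. Hence each member is the output of one of the $2^m$ settings, which gives the lower bound.
\end{proof}

\section{Examples of Optimal Predictors}
\label{sec:examples}

\paragraph{Permutations, Schedules and $k$-Sets}
For $\cvec=(1,\dots,n)$ we have $|\Hcal(\cvec)|=n!$.

\begin{corollary}
The least size of a network that draws permutations with every feasible mean is $n\log n+\Ocal(n\log\log n)$.
\end{corollary}

For the sum of completion times on $M$ identical machines, with $n/M$ jobs on each, the corner contains $M$ copies of each of $1,\dots,n/M$. The optimal size is then $n\log(n/M)+\Ocal(n\log\log n)$. For $k$-sets, size $\Ocal(n\log\log n)$ suffices for every $k$. At $k=n/2$ this is smaller than any construction from reflection relations for swaps by a factor of $\Omega(\log n/\log\log n)$.

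\paragraph{Classes Closed under Re-Ordering}
If we route with a permutation network, the construction of Theorem~\ref{thm:main} depends only on $n$. It can then do the re-ordering for richer classes, such as the leaf-depth vectors of Huffman trees.

\begin{corollary}
\label{cor:closed}
One network of size $n\log n+\Ocal(n\log\log n)$ has the following property. If $\Hcal\subset\RR^n$ is finite and closed under re-ordering, then every point of its convex hull is the expected output for some $\pvec$ and some random sorted member of $\Hcal$, drawn independently of the coins. For Huffman trees, this property requires size at least $\log(n!/2)$.
\end{corollary}

\begin{proof}
Write $\vvec$ as a convex combination of objects. Sort each of them, and let $\uvec$ be the same combination of the sorted objects. Then $\uvec$ is sorted, and $\vvec\in\Vcal(\uvec)$ by Rado's theorem. The expected output is linear in the input, so the probabilities that take $\uvec$ to $\vvec$ work.

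The Huffman vectors of largest sum are the $n!/2$ re-orderings of $(1,2,\dots,n-1,n-1)$. They are extreme points of the hull, so each must be the output of some setting on this sorted vector.
\end{proof}

\section{Fast Prediction from Unsorted Inputs}
\label{sec:unsorted}

Call a network \emph{universal} if it predicts from every vector in $\RR^n$, sorted or not. Such a network can be placed after any source of random objects with a known mean. The lemmas of Section~\ref{sec:method} give a simple one: a sweep between two permutation networks. Algorithm~\ref{alg:universal} computes its swap probabilities.

\begin{algorithm}
\begin{algorithmic}[1]
\State \textbf{Input:} a vector $\hvec\in\RR^n$ and a target $\vvec\in\Vcal(\hvec)$
\State Sort $\hvec$ into $\cvec$ and $\vvec$ into $\bvec$.
\State Compute a monotone plan with balance $\bvec-\cvec$ (Lemma~\ref{lem:plan}).
\State Set the first permutation network and the sweep to serve the plan (Lemma~\ref{lem:sweep}).
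\State Set the second permutation network to take each token $i$ to the position of $b_i$ in $\vvec$.
\State \Return the probabilities given by Lemma~\ref{lem:meet}
\end{algorithmic}
\caption{Swap-Probabilities}
\label{alg:universal}
\end{algorithm}

\begin{theorem}
\label{thm:universal}
Let $n\ge2$. (i) This network is universal and has size at most $2n\log n$. Algorithm~\ref{alg:universal} takes $\Ocal(n\log n)$ operations, and at most $n-1$ of its probabilities are fractional.\\
(ii) There is also a universal network of size at most $2n\log n+n$ and depth at most $6\lceil\log n\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. For $n=1024$ the network in (i) has 19{,}457 switches, against 24{,}063 for Batcher's odd-even merge sort \cite{knuth}.

In view of Theorem~\ref{thm:main}, one might hope to save one of the two permutation networks. This is impossible even for inputs that are permutations (see Appendix~\ref{app:lower}).

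\begin{theorem}
\label{thm:lower}
A network that predicts from every permutation of $(1,\dots,n)$ has size at least $2n\log n-3n\log\log n-\Ocal(n)$.
\end{theorem}

In particular, for large $n$, a permutation network of size $W(n)$ has an input that it routes but does not predict from.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Table~\ref{tab:compare} compares our networks with what reflection relations can achieve. From a known corner, the whole polytope costs only $\Ocal(n\log\log n)$ more swaps than its corners. For permutations this improves on the predictor of \cite{rhv}, whichever sorting network it uses.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Reflection relations & \multicolumn{2}{c|}{Arbitrary networks (this paper)}\\
\cline{2-4}
Class & Lower bound & Lower bound & Upper bound\\
\hline
Permutations & $(1.12-o(1))\,n\log n$ & $n\log n-\Ocal(n)$ & $n\log n+\Ocal(n\log\log n)$\\
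$n/2$-sets & $(0.5-o(1))\,n\log n$ & $n-\Ocal(\log n)$ & $\Ocal(n\log\log n)$\\
Any $\Hcal=\Hcal(\cvec)$ & -- & $\log|\Hcal|$ & $\log|\Hcal|+\Ocal(n\log\log n)$\\
Input in any order & -- & $2n\log n-\Ocal(n\log\log n)$ & $2n\log n$\\
\hline
\end{tabular}
\caption{Number of swaps needed to reach every feasible mean.}
\label{tab:compare}
\end{table}

Our results concern the prediction step only. Any learner that maintains a mean vector can use these networks with no change in expected regret. They are not extended formulations, and so do not shorten the projection step of XF-Hedge. The constants in Theorems~\ref{thm:mixer} and~\ref{thm:router} are large and the wiring is chosen probabilistically, so at practical sizes one would use Theorem~\ref{thm:universal}. Two questions remain open.

\paragraph{The Second-Order Term}
Is $m(\cvec)=\log|\Hcal(\cvec)|+\Ocal(n)$? For permutations, a mixer of linear size would suffice.

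\paragraph{Drawing the Shape of a Tree}
Corollary~\ref{cor:closed} assigns symbols to the leaves of a Huffman tree at optimal cost, but it takes the random shape as given. The formulation in \cite{kp} spends a further $\Ocal(n\log n)$ relations on the shape. Can $o(n\log n)$ random swaps do that work?

\appendix

\section{Table of Notations}
\label{app:notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\
\hline
$n$, $m$ & Numbers of wires and of switches\\
$\cvec$ & The corner; when it is sorted, token $i$ has value $c_i$\\
$\Hcal(\cvec)$, $\Vcal(\cvec)$ & The re-orderings of $\cvec$ and their convex hull\\
$\vvec$, $\bvec$ & The target mean, indexed by wires and by tokens\\
$\pvec$ & The swap probabilities\\
$m(\cvec)$ & Least size of a network that predicts from $\cvec$\\
$W(n)$ & Size of the permutation network\\
$f$, $\dvec$ & A plan and its balance\\
$x^+$, $x^-$ & $\max(x,0)$ and $\max(-x,0)$\\
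\hline
\end{tabular}
\end{center}

\section{Proofs of Lemmas~\ref{lem:onesided}--\ref{lem:sweep}}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Each relation sends its input $\zvec$ to a point of a segment whose ends both have norm $\|\zvec\|_2$. Any other point of the segment has smaller norm. Since $\|\hvec\|_2=\|\cvec\|_2$, every step on the way from $\cvec$ to $\hvec$ goes to an end of its segment. As $z_i\le z_j$, the comparator that puts the smaller value on wire $i$ sends both ends to $\zvec$.
\end{proof}

The next proof uses the \emph{northwest-corner rule} for transportation problems. Given two lists of nonnegative weights with the same total $D$, lay out each list as consecutive subintervals of $[0,D]$. Let $f_{ij}$ be the length of the overlap between interval $i$ of the first list and interval $j$ of the second. The row and column sums of $f$ are the given weights, and its nonzero entries can be listed with both indices nondecreasing.

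\begin{proof}[Proof of Lemma~\ref{lem:plan}]
In both cases the balance $\dvec$ has sum zero, and we claim that
\begin{equation}
\sum_{j:\,c_j\le\theta}d_j^-\;\le\;\sum_{i:\,c_i<\theta}d_i^+\qquad\text{for all }\theta\in\RR.
\label{eq:hall}
\end{equation}
For the balance of a plan this holds because whatever is given by tokens of value at most $\theta$ is taken by tokens of value below $\theta$. For $\dvec=\bvec-\cvec$, let $S=\{i:c_i<\theta\}\cup\{i:c_i=\theta,\ d_i<0\}$. This set indexes $|S|$ smallest entries of $\cvec$. Hence $\sum_{i\in S}d_i\ge0$, which is \eqref{eq:hall}.

Apply the northwest-corner rule to the lists $(d_i^+)$ and $(d_j^-)$. If $f_{ij}>0$, then $\sum_{k<i}d_k^+<\sum_{k\le j}d_k^-$. If also $c_i\ge c_j$, this contradicts \eqref{eq:hall} at $\theta=c_j$. So every arc has $c_i<c_j$, and $f$ is a monotone plan with balance $\dvec$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
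At each point of the network, let $z_i$ be the expected value on the wire that holds token $i$ under the setting. Initially $z_i=c_i$. Suppose tokens $i$ and $j$ meet at a switch that disobeys the setting with probability $\theta$. Its coin is independent of the earlier ones, so it adds $\theta(z_j-z_i)$ to $z_i$ and subtracts the same amount from $z_j$.

We take $\theta=0$ everywhere except at the first meeting of each arc $(i,j)$, where we transfer $f_{ij}$. Token $i$ only takes and token $j$ only gives. So just before that meeting,
\[
z_i+f_{ij}\le b_i\le b_j\le z_j-f_{ij}.
\]
Thus $\theta=f_{ij}/(z_j-z_i)$ lies in $(0,\frac12]$ and makes the transfer. At the end $z_i=b_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
List the edges as in the definition. Use the permutation network to arrange the tokens in order of first appearance, with isolated tokens last. Each edge either brings two new tokens, or brings one and shares its other end with the preceding edge.

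Suppose the newest token of an edge starts the sweep on wire $k+1$. We arrange by induction that its ends meet at switch $(k,k+1)$. If the next edge shares a token with it, set this switch to leave that token on wire $k+1$. It then meets the new token on wire $k+2$. Otherwise do not swap at $(k+1,k+2)$, so that the two new tokens meet at $(k+2,k+3)$.
\end{proof}

\section{Networks for Sparse Tasks}
\label{app:sparse}

We will use two observations without further comment. First, a network followed by its reverse can serve the same graph and return all tokens to their wires. Hence, at twice the total size, several networks can be combined to serve the union of their graphs. Second, if a plan is a sum of plans, then replacing a summand by an equivalent plan gives an equivalent sum. This is because equivalent plans have the same takers and the same givers.

\begin{lemma}
\label{lem:tools}
The following networks on $N$ wires exist.
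\begin{enumerate}
\item[(a)] For a fixed partition of the wires into $U$ and $V$, one of size $\Ocal(N)$ with this property: given $A\subseteq U$ and $B\subseteq V$ of equal size, it can exchange the tokens on $A$ with those on $B$, in some order, and fix all other tokens.
\item[(b)] For a fixed partition into $J$ parts, one of size $\Ocal(N\log J)$ that can send each token to a prescribed part, provided each part is prescribed for as many tokens as it has wires.
\item[(c)] For $r\ge1$, one of size $\Ocal(N+r\log N)$ that can permute any set of at most $r$ tokens arbitrarily while fixing the others. Another of the same order of size serves every caterpillar forest on at most $r$ tokens.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $N<C_0$, use a permutation network. Otherwise let $t=\lfloor N/C_0\rfloor$, and cut $U$ and $V$ into $\Ocal(1)$ groups of at most $t$ wires. Match $A$ with $B$ arbitrarily and treat each pair of groups in turn. It is thus enough to handle the case where $A$ and $B$ lie in two fixed groups.

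Map the vertices of a superconcentrator injectively to the wires, so that its inputs cover the first group and its outputs cover the second. Take its edges as switches, in a topological order of their tails, and then once more in reverse order. Choose disjoint paths from $A$ to $B$. On each path, swap at every edge in the first pass, and at every edge but the path's last in the second pass. This exchanges the tokens at the two ends of the path and restores those in its interior.

(b) Divide the parts into two families whose numbers of parts differ by at most one. Use (a) to move every token into the correct family, and recurse.

(c) We may assume $r<N$. Use (a) to gather the chosen tokens on the first $r$ wires. There apply a permutation network or the network of Lemma~\ref{lem:sweep}, and then reverse the gathering.
\end{proof}

\begin{lemma}
\label{lem:cover}
For $r\ge1$ there is a network on $N$ wires, of size $\Ocal(N+r\log N)$, with the following property. If some set $Z$ of at most $r$ tokens contains an end of every arc of a plan, then the network serves an equivalent plan.
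\end{lemma}

\begin{proof}
Split the plan into the arcs whose taker is in $Z$ and the remaining arcs. It suffices to treat a plan with at most $r$ takers, or one with at most $r$ givers. Call these few tokens \emph{hubs}, and make the plan monotone. Call a token of the other kind a \emph{leaf} if it has exactly one arc. At most $r$ tokens of that kind have several arcs, since each of them accounts for a change of hub in the list of arcs.

Consider the hubs, the other tokens with several arcs, and the first leaf of each hub. These are at most $3r$ tokens, so Lemma~\ref{lem:tools}(c) serves all arcs among them.

For each hub with leaves, take the interval of wires from its first leaf to its last. By monotonicity these intervals are disjoint. Use Lemma~\ref{lem:tools}(c) to exchange every such hub with its first leaf. Then run a sweep that swaps exactly at the switches inside the intervals. Each hub travels along its interval and meets all of its other leaves.
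\end{proof}

\section{Proof of Theorem~\ref{thm:mixer}}
\label{app:mixer}

Let $N$ be the largest power of two with $N\le n$. Cut the tokens into four sets of size at most $N/2$. Any two of the sets lie within some set of $N$ tokens, so six mixers on $N$ wires combine into one on $n$ wires. It therefore suffices to build a mixer on $N$ wires. By Lemmas~\ref{lem:plan} and~\ref{lem:sweep}, we may assume that $N$ is large. Put
\[
\gamma=2^{-\lceil2\log\log N\rceil},\qquad q=\gamma^{-8}=2^t,\qquad L=q^6,\qquad N=2^wL.
\]
Then $t<w$, $\gamma w\le1/\log N$, and $\log L=\Ocal(\log\log N)$.

\paragraph{Addresses and Slices}
Cut the wires into $2^w$ consecutive \emph{cells} of $L$ wires. Identify each cell with the binary expansion of its index, a vector in $\mathbb F_2^w$. Let $e_0,\dots,e_{w-1}$ be the unit vectors, starting from the least significant bit, and let $E_k=\operatorname{span}(e_0,\dots,e_{k-1})$. A \emph{block} $B$ of \emph{scale} $k$ is the union of the cells in a coset of $E_k$. It is an interval of $|B|=2^kL$ wires.

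We now combine random linear scrambling \cite{matousek} with a small-bias set of shifts \cite{nn}. For $1\le\alpha,\beta\le q^3$, choose linear maps $R_\alpha$ with $R_\alpha e_j\in e_j+E_j$ for all $j$, and vectors $r_\beta\in\mathbb F_2^w$. The maps are invertible. For $t<k\le w$, put
\[
V_{\alpha,k}=R_\alpha\operatorname{span}(e_{k-t},\dots,e_{k-1})\subseteq E_k .
\]
We require two properties.
\begin{enumerate}
\item[(A1)] For each such $k$ and each nonzero $\xi\in E_k$, at most a fraction $2/q$ of the $\alpha$ satisfy $\xi\perp V_{\alpha,k}$.
\item[(A2)] For each nonzero $\xi\in\mathbb F_2^w$, we have $|\avg_\beta(-1)^{\xi\cdot r_\beta}|\le q^{-1/2}$.
\end{enumerate}
To obtain them, choose all $R_\alpha e_j$ and $r_\beta$ independently and uniformly. Let $j$ be the lowest nonzero bit of $\xi\in E_k$. If $j\ge k-t$, then $\xi\cdot R_\alpha e_j=1$, so $\xi$ is never orthogonal to $V_{\alpha,k}$. Otherwise the products of $\xi$ with the $t$ generators are independent uniform bits, and orthogonality has probability $1/q$. By Hoeffding's inequality, each condition in (A1) fails with probability at most $e^{-2q}$, and each in (A2) with probability at most $2e^{-q^2/2}$. There are fewer than $3\cdot2^w$ conditions and $q\ge w^{16}$, so some choice satisfies them all.

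Label the $L$ wires of every cell by the pairs $(\alpha,\beta)$. Give wire $(\alpha,\beta)$ of cell $g$ the \emph{address} $R_\alpha^{-1}g+r_\beta$. The set $A_x$ of wires with address $x$ then has exactly $L$ members.

Let $B$ have scale $k>t$. A \emph{slice} of $B$ consists of $q$ wires with a common label $(\alpha,\beta)$ whose cells form a coset of $V_{\alpha,k}$ in $B$. The slices partition $B$. Addresses within one slice differ only in bits $k-t,\dots,k-1$.

Let $\phi$ be a function from the wires to $[0,1]$ that is constant on cells. Write $\phi(X)$ for its average over a set $X$, and $\bar\phi$ for its overall average. Then
\begin{equation}
\avg_{S\text{ slice of }B}\bigl(\phi(S)-\phi(B)\bigr)^2\le\frac2q,
\qquad
\avg_{x\in\mathbb F_2^w}\bigl(\phi(A_x)-\bar\phi\bigr)^2\le\frac1q .
\label{eq:sample}
\end{equation}
For the first bound, expand $\phi$ on the cells of $B$ in the characters of $E_k$. Averaging over cosets of $V_{\alpha,k}$ keeps exactly the characters orthogonal to that subspace. Parseval's identity and (A1) give the bound. For the second, note that $\phi(A_x)=\avg_\alpha\avg_\beta\phi(R_\alpha(x+r_\beta))$. By (A2), the inner average multiplies each nonconstant Fourier coefficient of $\phi\circ R_\alpha$ by at most $q^{-1/2}$ in absolute value. Now use Parseval's identity, and then Jensen's inequality for the outer average.

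\paragraph{The Network}
The mixer has three parts, each followed by its reverse.
\begin{enumerate}
\item[I.] The network of Lemma~\ref{lem:sweep} on each block of scale $t$.
\item[II.] Three stages:
\begin{enumerate}
\item[(1)] a permutation network on each cell;
\item[(2)] for each orbit of addresses under cyclic rotation of the $w$ bits, a permutation network on the at most $wL$ wires with those addresses;
\item[(3)] the network of Lemma~\ref{lem:sweep} on each \emph{station}, meaning the $qL$ wires whose addresses lie in one coset of $E_t$.
\end{enumerate}
\item[III.] The network of Lemma~\ref{lem:cover} with $r=\lceil21N/\log N\rceil$.
\end{enumerate}
Parts I and II have size $\Ocal(N\log(wqL))=\Ocal(N\log\log N)$, and Part III has size $\Ocal(N)$.

Fix a sorted $\cvec$ and a plan, which we may take to be monotone. Part I serves every arc that lies inside a block of scale $t$. We will replace the other arcs by an equivalent plan, in which each arc is either served by Part II or has an end in a set $Z$ of at most $r$ tokens. Part III then finishes the work.

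\paragraph{Pools and Groups}
For a block $B$ of scale $k>t$, consider the arcs from its left half to its right half. Let $\theta$ be the value of the first token in the right half. Divide these arcs into two \emph{pools}: those whose taker has value below $\theta$, and those whose taker has value $\theta$. In either pool, every taker has a smaller value than every giver. Hence any taker and any giver of one pool may form an arc.

Each pool is a consecutive stretch of the monotone list. Put the ends of its first and last arcs into $Z$. This adds at most $8\cdot2^w\le8N/\log N$ tokens in all. Leave every pool arc touching these tokens to Part III. Since the arcs of a token are consecutive, the pools that remain have no tokens in common.

The \emph{weight} of a token in a pool is the sum of $f$ over its remaining arcs. The takers and the givers of a pool have the same total weight. Order the takers by decreasing weight, and cut them into \emph{groups} of exactly $\gamma|B|$ tokens and a smaller remainder. Do the same for the givers. Put the two remainders into $Z$, and also the first group on each side if there is one. There are two pools per block and at most $w$ scales, so this adds at most $8\gamma wN$ tokens.

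The first groups still take part in what follows. Each block has at most $1/\gamma$ groups, and we say that their tokens have the scale of the block.

\paragraph{Gathering the Slices}
Set stage (1) to permute the cells independently and uniformly at random. For a group $C$ and a slice $S$ of its block $B$, let $X_{S,C}$ count the tokens of $C$ that land in $S$. Let $\phi$ give the fraction of each cell that belongs to $C$, so that $\phi(B)=\gamma$. The wires of $S$ lie in distinct cells. Thus $X_{S,C}$ has mean $q\phi(S)$ and variance at most $q$. By \eqref{eq:sample}, the average of $\EE(X_{S,C}-\gamma q)^2$ over the $|B|/q$ slices is at most $3q$. Applying Cauchy--Schwarz and summing over all groups gives
\[
\EE[\Delta_1]\le\frac{wN}{\gamma}\sqrt{\frac3q}=\sqrt3\,\gamma^3wN,
\qquad\text{where }\Delta_1=\sum_{C,S}|X_{S,C}-\gamma q| .
\]
Next let $Y_{k,x}$ count the tokens of scale $k$ that land in $A_x$, and let $\phi_k$ give the fraction of each cell that has scale $k$. Then $Y_{k,x}$ has mean $L\phi_k(A_x)$. It is a sum of independent hypergeometric variables, so its variance is at most its mean, and hence at most $L$. By \eqref{eq:sample}, the average of $\EE(Y_{k,x}-L\bar\phi_k)^2$ over $x$ is at most $L+L^2/q\le2L^2/q$. Therefore
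\[
\EE[\Delta_2]\le wN\sqrt{\frac2q}=\sqrt2\,\gamma^4wN,
\qquad\text{where }\Delta_2=\sum_{k,x}|Y_{k,x}-L\bar\phi_k| .
\]
Fix a setting of stage (1) with $\Delta_1+\Delta_2\le4\gamma^3wN$.

In stage (2), each token of scale $k$ requests the rotation of its current address that moves bits $k-t,\dots,k-1$ to positions $0,\dots,t-1$. Each address accepts as many requests as it can, up to $L$. Requests stay within orbits, so stage (2) can deliver all accepted tokens. For each $k$ the rotation is a bijection on addresses, and $\sum_k\bar\phi_k\le1$. Hence at most $\Delta_2$ requests are refused. Delivered tokens of scale $k$ that came from one slice of scale $k$ are now in the same station.

Let $\nu=(1-\gamma)\gamma q$, which is an integer. Call a slice of $B$ \emph{good} if at least $\nu$ tokens of every group of $B$ were delivered from it, and \emph{bad} otherwise. A bad slice contributes more than $\gamma^2q$ to the sum of $\Delta_1$ and the number of refusals. So there are at most $4\gamma wN/q$ bad slices over all blocks.

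From each good slice, \emph{select} exactly $\nu$ delivered tokens of each group of its block. If $B$ has $y$ bad slices, each of its groups has at most $\gamma^2|B|+\gamma qy$ unselected tokens. Together its groups have at most $\gamma|B|+qy$. Put all of these into $Z$, which adds at most $5\gamma wN$ tokens. Altogether
\[
|Z|\le\frac{8N}{\log N}+13\gamma wN\le r .
\]

\paragraph{Rearranging a Pool}
Fix a pool. For a good slice $S$ of its block, let $P_S$ and $Q_S$ be the total weights of the pool's takers and givers selected from $S$. Let $P'_S$ and $Q'_S$ be the same totals without the first groups. The groups are ordered by weight, and each good slice has exactly $\nu$ selected tokens from each group. Comparing every group with the preceding one gives
\[
P'_S\le P_T\quad\text{and}\quad Q'_S\le Q_T\qquad\text{for all good slices }S,T .
\]
It follows that $P'_S\le Q_S$ for all good $S$, or else $Q'_S\le P_S$ for all good $S$. Indeed, if the first fails at $S$ and the second at $T$, then
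\[
P'_S>Q_S\ge Q'_T>P_T\ge P'_S ,
\]
a contradiction.

Suppose the first alternative holds; the second is symmetric. In each good slice, let the selected takers outside the first group take their full weights from the selected givers. To do so, reduce the givers' weights to total $P'_S$ and apply the northwest-corner rule. The new arcs form a caterpillar forest inside one station.

The unused weights of the pool's takers and givers still have equal totals. Settle them by one more use of the rule. A taker with unused weight is in the first group, is in the remainder, or is unselected. So each of these last arcs has its taker in $Z$.

We have replaced each pool by an equivalent plan. The caterpillar forests from different pools or different slices are vertex-disjoint. Their union within a station is therefore a caterpillar forest, and stage (3) serves it. Every other arc has an end in $Z$, so Part III serves a plan equivalent to those arcs. \qed

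\section{Proof of Theorem~\ref{thm:router}}
\label{app:router}

We build a network that can turn any $\hvec\in\Hcal(\cvec)$ into $\cvec$. Its reverse then routes $\cvec$. We may assume that $n$ is large.

Suppose the value $a$ occurs $n_a$ times in $\cvec$. Split its wires into \emph{pieces} whose sizes are distinct powers of two. Then $\sum s\log(n_a/s)\le n_a\sum_{i\ge0}(i+1)2^{-i}=4n_a$, where $s$ runs over these sizes. Since $|\Hcal(\cvec)|=n!/\prod_a n_a!\ge e^{-n}\prod_a(n/n_a)^{n_a}$, we get
\begin{equation}
\sum_{\text{all pieces}}s\log(n/s)\le\log|\Hcal(\cvec)|+\Ocal(n).
\label{eq:pieces}
\end{equation}
Given $\hvec$, assign each token to a piece of its value, filling every piece exactly. There are at most $1+\log n$ sizes. By Lemma~\ref{lem:tools}(b), $\Ocal(n\log\log n)$ switches move each token into the union of the pieces of the correct size.

Now fix a size $s$, with $J$ pieces on $N=Js$ wires. We show that $N\log J+\Ocal(N\log\log n)$ switches move these tokens to their own pieces. As $J\le n/s$, the theorem then follows from \eqref{eq:pieces}.

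Let $\epsilon=1/\log n$, and let $L$ be the power of two in $[2\log^3n,4\log^3n)$. If $s\le L^2$, a permutation network is small enough. Otherwise divide the wires into $M=s/L^2$ \emph{rows}, each containing $L^2$ wires of every piece. We also need a partition into \emph{cells} of $L$ wires such that
\begin{equation}
\text{any $s/L$ cells and any $y$ rows have at most $L^2y+\epsilon s$ wires in common.}
\label{eq:extract}
\end{equation}
This follows from the standard probabilistic construction of extractors (see \cite{rt}). Split the wires into $L$ layers, each containing a $1/L$ share of every row. Give each cell one wire from each layer, using independent uniform bijections. For fixed sets of cells and rows, the count in \eqref{eq:extract} is a sum of independent hypergeometric variables, with $s$ draws in total and mean $L^2y$. Hoeffding's bound on the moment generating function also holds for sampling without replacement \cite{hoeffding}, so the count is too large with probability at most $e^{-2\epsilon^2s}$. There are at most $n^{s/L}2^M\le2^{\epsilon^2s}$ choices of the two sets. Hence a suitable partition exists.

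The network begins with a permutation network on each cell. Set these independently and uniformly at random. Fix a piece, let $X_\rho$ count its tokens that land in row $\rho$, and put $\mu_\rho=\EE[X_\rho]$. The fractions of the cells occupied by its tokens lie in $[0,1]$ and sum to $s/L$. They thus form a convex combination of indicator vectors of sets of $s/L$ cells. So \eqref{eq:extract} gives $\sum_\rho(\mu_\rho-L^2)^+\le\epsilon s$. Also $X_\rho$ is a sum of independent hypergeometric variables, so its variance is at most $\mu_\rho$. Since $\sum_\rho\mu_\rho=s$,
\[
\EE\sum_\rho(X_\rho-L^2)^+\le\epsilon s+\sum_\rho\sqrt{\mu_\rho}\le\epsilon s+\sqrt{Ms}\le2\epsilon s .
\]
Fix a setting for which this excess, summed over all pieces, is at most $2\epsilon N$. A permutation network on each row then puts all but at most $2\epsilon N$ tokens into their own pieces. Lemma~\ref{lem:tools}(c) corrects the rest with $\Ocal(N)$ switches. The total size is at most $N\log L+N\log(JL^2)+\Ocal(N)$, as required. \qed

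\section{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

(i) The sorted vector $\bvec$ is aligned, so correctness follows from Lemmas~\ref{lem:plan}--\ref{lem:sweep}. The size is $2W(n)+n-1\le2n\log n$. A monotone plan has at most $n-1$ arcs and is computed in linear time. Sorting, setting the two permutation networks, and following the tokens each take $\Ocal(n\log n)$ operations.

(ii) We replace the sweep by a network shaped like the Brent--Kung prefix circuit \cite{bk}. Number the wires $0,\dots,n-1$. Let $\lambda(i)$ be the largest power of two dividing $i$, with $\lambda(0)=\infty$. For $i\ge1$, first take the switches $(i,i+\lambda(i))$ in increasing order of $\lambda(i)$, omitting those out of range. Then take the switches $(i-\lambda(i),i)$ in decreasing order of $\lambda(i)$. This has size at most $2(n-1)$ and depth at most $2\lceil\log n\rceil$, which gives the stated totals.

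Every interval $[l,r]$ of wires has a spanning tree of switches, rooted at $l$, in which each parent lies to the left of its children and the switches along any path from the root occur in order. To build it, follow $l_0=l$, $l_{j+1}=l_j+\lambda(l_j)$ in the first phase, for as long as the path stays in the interval. Any other wire $k$ of the interval satisfies $l_j<k<l_{j+1}$ for some $j$. Attach it in the second phase to $k-\lambda(k)$, which is at least $l_j$ and has a larger value of $\lambda$.

Let $\cvec$ and $\bvec$ be the sorted input and target. Then $\dvec=\bvec-\cvec$ has nonnegative prefix sums and total zero. Call $i$ a taker if $d_i>0$ and a giver if $d_i<0$. We list these tokens as $t_0,t_1,\dots$, writing $S_k=d_{t_0}+\dots+d_{t_k}$ and $S_{-1}=0$.
\begin{itemize}
\item If $S_{k-1}\ge0$, let $t_k$ be the smallest unused giver. One exists, because the unused balances have a nonpositive sum.
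\item If $S_{k-1}<0$, let $j$ be the last giver used, and let $t_k$ be the largest unused taker below $j$. One exists, because all used tokens are at most $j$, all givers up to $j$ are used, and $d_1+\dots+d_j\ge0$.
\end{itemize}
Append the tokens of balance zero, and let the first permutation network put $t_k$ on wire $k$.

A \emph{run} is a maximal interval $[l,r]$ with $l<r$ such that $S_l,\dots,S_{r-1}$ are all positive or all negative. In a positive run, $t_l<\dots<t_r$ and all but the first are givers. In a negative run, $t_l>\dots>t_r$ and all but the first are takers. Two runs share at most an end wire, and if they do, their signs are opposite.

Give wire $k$ the \emph{share} $|d_{t_k}|$ for $l<k<r$, and give wire $r$ the share $|S_{r-1}|$. Along each edge of the run's tree, transfer the total share of the child's subtree. The transfer goes to the parent in a positive run and to the child in a negative run. An interior wire $k$ changes by $d_{t_k}$, wire $l$ by $S_l$, and wire $r$ by $-S_{r-1}$. Summing over the runs, every wire $k$ ends with mean $b_{t_k}$.

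It remains to check that a random swap can make each transfer. Consider a parent $k$ and a child $k'$ in a positive run; negative runs are symmetric. From this transfer onward, wire $k$ only gains, so its new mean is at most $b_{t_k}$. Wire $k'$ is either an untouched giver, or it is wire $r$, which only ever loses. So its old mean is at least $b_{t_{k'}}\ge b_{t_k}$. The amount transferred is therefore at most the difference between the two old means, and their ratio is the required swap probability. All other switches of the middle network do not swap, and the second permutation network puts the means in the order of $\vvec$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $n$ be large, and put $k=\lceil\log n\rceil$, $g=\lfloor n/k\rfloor$ and $n'=gk$. A \emph{pattern} is an unordered collection of pairs $(I_1,O_1),\dots,(I_g,O_g)$ in which the $I_r$ and the $O_r$ each partition $\{1,\dots,n'\}$ into sets of size $k$. The number of patterns has logarithm
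\begin{equation}
\log\frac{(n'!)^2}{(k!)^{2g}\,g!}\ge2n\log n-2n\log\log n-\Ocal(n).
\label{eq:patterns}
\end{equation}

Given a pattern, number its pairs in any way. Let the input have the values $(r-1)k+1,\dots,rk$ on $I_r$. Let the target $\vvec$ have the same values on $O_r$, after the largest of them has handed $1/k$ to each of the others. On each wire $i>n'$, both vectors have the value $i$. The target is feasible by Rado's theorem, and its first $n'$ entries are all congruent to $1/k$ modulo 1. Choose $\pvec$ with expected output $\vvec$.

The sum of the outputs on $O_1\cup\dots\cup O_r$ is always at least $1+\dots+rk$, and its expectation equals that number. So every setting of positive probability sends $I_r$ onto $O_r$ for all $r$. By the same argument it fixes the tokens on wires $i>n'$.

Let $\omega$ be the setting that swaps exactly where the probability is 1. Join two tokens by an edge if they meet under $\omega$ at a switch with fractional probability. Flipping that one switch exchanges the destinations of the two tokens, and both settings have positive probability. So every edge joins two tokens that start in the same set $I_r$.

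Let $K$ be a component of this graph among the tokens of $I_r$. Follow its tokens under $\omega$, and add up the expected values on their wires. A deterministic switch moves the expected values together with the tokens. A fractional switch preserves the sum for two tokens of the same component. So the total never changes. It is an integer at the input and is congruent to $|K|/k$ at the output. Hence $|K|=k$, and the nontrivial components are exactly the sets $I_r$.

The pattern can therefore be recovered from $\omega$ and the $n'-g$ switches of a spanning forest: the components give the $I_r$, and $\omega$ gives their images $O_r$. A network of size $m$ thus accounts for at most $2^m\binom{m}{n'-g}$ patterns. If $m>2n\log n$ there is nothing to prove. Otherwise $\binom{m}{n'-g}\le(2e\log n)^n$, and \eqref{eq:patterns} gives $m\ge2n\log n-3n\log\log n-\Ocal(n)$. \qed

\end{document}
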